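# Gradient trajectories align with talwegs at degenerate critical points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A talweg is a path along which the slope of a function is locally minimal on each level set. Bégout, Bolte, Mariotti and Silva proved that almost every gradient trajectory aligns with a talweg when all critical points have a nondegenerate Hessian with simple spectrum. For real analytic functions we remove all assumptions on the critical points, which may be degenerate and non-isolated. For every such function and almost every Euclidean metric, the secants and velocities of bounded trajectories align with a talweg transverse to the critical set, except for a rectifiable set of initial conditions of codimension one. We obtain alignment rates without non-resonance conditions. Some metrics must be excluded, but for every metric the same generic trajectories are absorbed by arbitrarily narrow valleys.

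## 1. Introduction

Lines of steepest descent are expected to end up following the bottom of a valley. This bottom, the talweg, is defined without reference to the dynamics: it consists of the points where $|\nabla f|$ is locally minimal along the level set of $f$. Talwegs are a classical tool for bounding the length of gradient curves and for studying Łojasiewicz inequalities [2, 4]. This paper asks whether they also determine the direction in which trajectories reach their limit.

Bégout, Bolte, Mariotti and Silva [1, Theorem 3.3] gave a positive answer for coercive functions whose critical points all have a nondegenerate Hessian with simple spectrum. Almost every trajectory then becomes tangent to the talweg. Under smoothness and non-resonance assumptions, the angle is $O(e^{-(\lambda_2-\lambda_1)t})+O(e^{-\lambda_1t})$, where $\lambda_1<\lambda_2$ are the two smallest eigenvalues at the limit. Their proof linearizes the flow, and so does not extend to degenerate critical points.

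For analytic functions, limit directions are known to exist in full generality. Bounded trajectories converge [12], their secants converge [10], and their distance to the limit has an exact rate [3]. Ding [5] and Do, Jentzen and Kuckuck [6] recently proved that trajectories do not oscillate, so that normalized velocities converge as well. Grandjean [8] had shown that the gradient is asymptotically an eigenvector of the Hessian along a non-oscillating trajectory. These results hold for every trajectory. They do not single out the generic directions, and they do not produce a talweg.

Our main result, Theorem 4.4, applies to an arbitrary real analytic $f$ and almost every Euclidean metric, that is, to the flow $\dot x=-B\nabla f(x)$ for almost every positive definite $B$. Outside a rectifiable set of initial conditions of codimension one, every bounded trajectory aligns with a talweg. If the limit is not an isolated critical point, the talweg is taken in the normal space to the critical stratum. At distance $r$ from the limit, the angle is
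$$O(r^{k-1})+O(r^{1/q}),$$
with a logarithmic factor when the two powers agree. Here $k>1$ is a rescaled curvature of the level sets, which replaces $\lambda_2/\lambda_1$, and $q$ is a ramification index.

The function is never perturbed. The condition on the metric takes the place of the simple spectrum, and it cannot be dropped (Remark 4.6). For every metric, Corollary 3.5 shows that generic trajectories satisfy the first and second order optimality conditions of a talweg asymptotically. In the nondegenerate case we recover the rate of [1] without non-resonance (Corollary 4.5). We treat only analytic functions and continuous time; the discrete results of [1] are not extended here.

The proof has two parts. In Section 3, a differential inequality for a Bregman divergence between trajectories replaces the stable manifold theorem. In Section 4, we show that for a generic metric the rescaled graphs of $\nabla f$ over the level sets have an analytic limit where the trajectory lands, even if the rescaled Hessian blows up. The talweg is constructed on this limit. Both parts use the non-oscillation theorem of the preprints [5, 6]. Three auxiliary proofs are given in the Appendix.

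## 2. Strata, talwegs, and valleys

### 2.1 Preliminaries

Throughout, $d\ge2$ and $f:\mathbb R^d\to\mathbb R$ is real analytic and nonconstant. We write $\rho(x)=x/|x|$ and $[f=c]=f^{-1}(c)$.

Let $\mathcal P$ be the cone of symmetric positive definite matrices. The *metric* $B\in\mathcal P$ is the scalar product $\langle B^{-1}\cdot,\cdot\rangle$, for which the gradient is $B\nabla f$. The substitution $x=B^{1/2}\hat x$ turns it into the standard one. We therefore give definitions and proofs for $B=I$, and transfer them to other metrics by this substitution.

The flow of $-\nabla f$ is denoted by $\Phi_t$. Let $\mathcal X$ be the set of noncritical points with bounded forward trajectory. These trajectories converge to critical points [12].

A set is *$j$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^j$. A subset of $\mathbb R^d$ is *negligible* if it is $(d-1)$-rectifiable. Such a set has Lebesgue measure zero.

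*Definable* means globally subanalytic. In particular, $f$ and its derivatives are definable on bounded balls. We freely use analytic cell decomposition, definable choice, monotonicity and dimension theory [7]. We also use four quoted results.

**(N) Non-oscillation** ([5, Theorem 1.2], [6, Corollary 1.2]). Given a definable set, a convergent gradient trajectory of an analytic function eventually stays in it or eventually stays outside it.

**(O) Order of a trajectory** ([10, Section 6]; see also [8, Proposition 3.3]). If $x\in\mathcal X$ and $\Phi_t(x)\to p$, then $f(\Phi_t(x))-f(p)\sim a|\Phi_t(x)-p|^l$ for some $a>0$ and some positive rational $l$. We call $l$ the *order* of the trajectory.

**(Q) Quasi-convex decomposition** ([9], and [11] for families). For each $N$ there is $M\geq1$ such that every definable subset of $\mathbb R\times\mathbb R^N$ has a finite partition into definable sets $P$ with the following property. Any two points $z,z'$ of a fibre $P_\varepsilon\subset\mathbb R^N$ are joined in $P_\varepsilon$ by a path of length at most $M|z-z'|$.

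**(P) Puiseux theorem with parameters** ([13]; see also [14, Section 1.8]). Given finitely many definable functions $h$ on $(0,1)\times\mathbb R^n$, there are an integer $q\ge1$ and a definable subset of $\mathbb R^n$ of dimension less than $n$ such that the following holds for each $u_0$ outside this subset. Near $(0,u_0)$ and for $\tau>0$, each $h(\tau^q,u)$ either vanishes identically or equals $\tau^j\tilde h(\tau,u)$, where $j\in\mathbb Z$ and $\tilde h$ is analytic and nonzero at $(0,u_0)$.

### 2.2 Strata and talwegs

To handle non-isolated critical points, we use a regularity condition in the spirit of Verdier [15].

**Definition 2.1 (Stratum).** Let $S$ be a bounded analytic submanifold consisting of critical points, and let $\psi:U\to S$ be a definable analytic diffeomorphism, with $U\subset\mathbb R^m$ bounded and open. Consider the following functions of $(u,x)$:
$$F_1=x-\psi(u),\quad F_2=f(x)-f(\psi(u)),\quad F_3=\nabla f(x),\quad F_4=D\psi(u)^\top\nabla f(x).$$
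We call $S$ a *stratum* if every $u\in U$ admits a constant $C$ such that, for all $x\ne\psi(u)$ near $\psi(u)$ and all $j\le m$, some $e_j\in\mathbb R^d$ satisfies
$$|\partial_{u_j}F_i+D_xF_i\,e_j|\le C|F_i|\quad\text{at }(u,x),\qquad i=1,\dots,4.\tag{2.1}$$

A single critical point is a stratum. The notion is invariant under linear changes of variables, so it does not depend on the metric.

**Lemma 2.2 (Existence of strata).** *Every bounded definable set of critical points is a finite disjoint union of strata.*

The proof is in the Appendix. We fix a locally finite partition of the critical set into strata. For $p$ in the stratum $S$, we set $N_p=p+(T_pS)^\perp$.

**Definition 2.3 (Talweg).** A *talweg* at a critical point $p$ is an analytic arc $\theta:[0,\tau_0)\to N_p$ such that $\theta(0)=p$, the function $f\circ\theta$ is strictly increasing, and for $\tau>0$,
$$\theta(\tau)\text{ is a strict local minimizer of }|\nabla f|\text{ on }[f=f(\theta(\tau))]\cap N_p.$$
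Its *tangent* is $\lim_{\tau\downarrow0}\rho(\theta(\tau)-p)$.

If $p$ is an isolated critical point, then $N_p=\mathbb R^d$, and this is the variational condition of [1, Definition 2.5]. Otherwise the restriction to $N_p$ is necessary. For $f=e^{x_1}x_2^2$ and any metric, the slope is strictly monotone along the positive level curves near each critical point.

We do not require $p$ to be a local minimizer, since a degenerate saddle, such as that of $x_1^3+x_2^2$, can attract an open set.

### 2.3 Valleys

At a noncritical point, set
$$g=\nabla f,\quad \mathbf n=\rho(g),\quad H=\nabla^2f,\quad \mu=\langle H\mathbf n,\mathbf n\rangle,\quad Q=D^3f\,g+H^2-\mu H.$$
The first and second order necessary conditions for minimizing the slope on a level set are $H\mathbf n=\mu\mathbf n$ and $Q\ge0$ on $\mathbf n^\perp$ [1, Section 2.3]. The valleys of [1] fill a whole neighborhood of any point where the Hessian vanishes, so we use a scale-invariant version.

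**Definition 2.4 (Valley).** For $w>0$, the valley $\mathrm{Val}_w$ is the set of noncritical points at which $\mu>0$, $|H\mathbf n-\mu\mathbf n|\le w\mu$, and
$$\langle Qv,v\rangle\ge-w\mu^2,\qquad\langle Hv,v\rangle\ge-w\mu\qquad\text{for all unit }v\perp\mathbf n.$$

The last inequality distinguishes valleys from ridges.

## 3. Exponents of gradient trajectories

### 3.1 Preliminaries

Fix a trajectory $x(t)$ starting in $\mathcal X$, with limit $p$ and with $a,l$ as in (O). Let $\mathcal H$ be the set of germs at $t=\infty$ of the functions $F(x(t),e^{-t},1/t)$, where $F$ is definable. Vectors and matrices belong to $\mathcal H$ when their entries do. The next lemma lists standard properties of Hardy fields.

**Lemma 3.1 (Calculus along a trajectory).**

*(i) A definable condition on finitely many elements of $\mathcal H$ is eventually true or eventually false.*

*(ii) Every $h\in\mathcal H$ is $C^1$, satisfies $\dot h\in\mathcal H$, and has a limit in $[-\infty,\infty]$.*

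*(iii) If $s(t)\to\infty$, $\dot s\in\mathcal H$ and $h\in\mathcal H$ is bounded, then $dh/ds\to0$.*

*(iv) If $h,E\in\mathcal H$ tend to $0$ and $E\neq0$, then $\lim\dot h/\dot E=\lim h/E$.*

*Proof.* The curve $(x(t),e^{-t},1/t)$ is a descent trajectory of $f(x)+z_1^2/2+z_2^3/3$, so (i) follows from (N). The curve eventually stays in one cell on which $F$ is analytic. Its velocity is tangent to that cell, so the chain rule gives $\dot h\in\mathcal H$. By (i), $h$ is eventually monotone, which proves (ii). In (iii), $dh/ds$ has a limit, and boundedness of $h$ forces it to be zero. Item (iv) is l'Hôpital's rule. ∎

Along the trajectory, set
$$r=|x(t)-p|,\qquad\omega=|g|/r,\qquad K=H/\omega.$$
The following facts are due to Grandjean [8]. We include the short proof.

**Lemma 3.2 (Radial asymptotics).** *We have $l\ge2$, and there is a unit vector $\nu$ such that*
$$\rho(x(t)-p)\to\nu,\qquad\mathbf n\to\nu,\qquad-\dot r\sim|g|\sim alr^{l-1},\qquad K\mathbf n\to(l-1)\nu.$$

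*Proof.* Let primes denote derivatives in $s=-\log r$. The secant $e=\rho(x(t)-p)$ has a limit $\nu$, and $e'\to0$. Since $-g=\dot r(e-e')$, we get $\mathbf n\to\nu$ and $-\dot r\sim|g|$. L'Hôpital's rule and (O) give $|g|\sim alr^{l-1}$, and $|g|=O(r)$ gives $l\ge2$.

The vector $r^{1-l}g$ is bounded, so its derivative in $s$ tends to zero. This means that $g'=-(l-1)g+o(|g|)$. As $\dot g=-Hg$ and $\dot s\sim\omega$, the last limit follows. ∎

Let $k_1(t)\le\dots\le k_{d-1}(t)$ be the eigenvalues of the quadratic form $K$ on $\mathbf n^\perp$. They are the principal curvatures of the level set, multiplied by $r$. Choose associated orthonormal eigenvectors $v_i(t)$ in $\mathcal H$, with limits $v_i\perp\nu$. The limits
$$k_i=\lim_{t\to\infty}k_i(t)\in[-\infty,\infty]$$
are the *exponents* of the trajectory. By Lemma 3.2,
$$Kv_i(t)=k_i(t)v_i(t)+o(1),\qquad K\mathbf n=(l-1)\mathbf n+o(1).\tag{3.1}$$
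Hence the eigenvalues of $K$ tend to $k_1,\dots,k_{d-1}$ and $l-1$.

**Lemma 3.3 (Exponents along a stratum).** *If $p$ belongs to a stratum $S$, then $T_pS\subset\operatorname{span}\{v_i:k_i=0\}$.*

*Proof.* Write $p=\psi(u)$. By (2.1) for $F_1$ and $F_3$, there are vectors $e_j(t)\to\partial_j\psi(u)$ with $|Ke_j(t)|\le Cr\to0$. Taking scalar products of (3.1) with $e_j(t)$ shows that $\partial_j\psi(u)$ is orthogonal to $\nu$ and to every $v_i$ with $k_i\ne0$. ∎

### 3.2 Exponents in the generic case

**Proposition 3.4 (Dimension bound).** *Let $S$ be any stratum, of dimension $m$. The set of $x\in\mathcal X$ whose trajectory converges to a point of $S$ and has exactly $n$ exponents less than $1$ is $(d+m-n)$-rectifiable.*

*Proof.* We divide these trajectories into countably many classes and compare trajectories within a class. In Steps 1–3 we fix one trajectory, with limit $p=\psi(u)$.

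**Step 1: rescaling.** By Lemma 3.2, $\omega\to2a$ if $l=2$, and $\omega\sim1/((l-2)t)$ if $l>2$. For a positive rational $\kappa$, define the gauge $\varepsilon=e^{-\kappa t}$ in the first case and $\varepsilon=t^{-\kappa}$ in the second. Then $\chi=-\dot\varepsilon/\varepsilon$ equals $\kappa$ or $\kappa\varepsilon^{1/\kappa}$, which is a definable function of $\varepsilon$. Write $\varepsilon^2\chi=\kappa\varepsilon^N$, with $N>0$ rational.

Choose $\kappa$ so that $\vartheta=\lim\chi/\omega$ lies in $(0,1)$ and exceeds every exponent that is less than $1$. Let primes denote derivatives in $s=-\log\varepsilon$. Then $(\log(r/\varepsilon))'\to1-1/\vartheta<0$, so $r/\varepsilon\to0$.

For $\xi=(u,y)\in U\times\mathbb R^d$, define
$$V_\varepsilon(\xi)=\frac{f(\psi(u)+\varepsilon y)-f(\psi(u))}{\varepsilon^2\chi}-\frac{|y|^2}2,\qquad J_\varepsilon(\xi)=(\xi,\nabla V_\varepsilon(\xi)).$$
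The rescaled trajectory $\xi=(u,(x(t)-p)/\varepsilon)$ satisfies
$$u'=0,\qquad y'=-\nabla_yV_\varepsilon(\xi).\tag{3.2}$$
Along it, $\nabla^2_{yy}V_\varepsilon=(\omega/\chi)K-I$. For large $t$, this matrix has exactly $n$ negative eigenvalues and a uniformly bounded inverse.

In the variables $(u,x)$, with $x=\psi(u)+\varepsilon y$,
$$J_\varepsilon=\Big(u,\ \frac{F_1}\varepsilon,\ \frac{F_4}{\varepsilon^2\chi},\ \frac{F_3}{\varepsilon\chi}-\frac{F_1}\varepsilon\Big).\tag{3.3}$$
Along the trajectory, $|F_1|=r$, $|F_3|=\omega r$ and $F_2=O(\omega r^2)$. By (2.1), $|e_j-\partial_j\psi|\le Cr$ and $|\langle g,e_j\rangle|\le C|F_2|$, so $F_4=O(\omega r^2)$. Thus $J_\varepsilon(\xi)\to(u,0,0,0)$.

The tangent spaces at $J_\varepsilon(\xi)$ to the graph of $\nabla V_\varepsilon$ converge to a subspace $\Lambda$, because their orthogonal projectors belong to $\mathcal H$. Write vectors as $Z=(\delta,\zeta)=(\delta_u,\delta_y,\zeta_u,\zeta_y)$. Since Hessians are symmetric, the form
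$$\Omega(Z,\tilde Z)=\langle\zeta,\tilde\delta\rangle-\langle\delta,\tilde\zeta\rangle$$
vanishes on $\Lambda$.

Differentiate (3.3), with $\varepsilon$ fixed, in the directions $(\partial_{u_j},e_j)$. By (2.1), this gives tangent vectors converging to the standard basis of $\mathbb R^m\times\{0\}$. There are two consequences. First, $\zeta_u=0$ on $\Lambda$, since $\Omega$ vanishes there. Second, a vector of $\Lambda$ with $\delta_u=0$ is a limit of tangent vectors with $\delta_u=0$. These satisfy $\zeta_y=\nabla^2_{yy}V_\varepsilon\,\delta_y$, hence $|\delta_y|\le C|\zeta_y|$.

It follows that $Z\mapsto(\delta_u,\zeta_y)$ is injective on $\Lambda$. Fix a rational $c>0$ such that
$$|\delta_u|^2+|\zeta_y|^2\ge3c|Z|^2\qquad\text{on }\Lambda.\tag{3.4}$$

**Step 2: almost flat pieces.** The set
$$\Gamma=\{(\varepsilon,J_\varepsilon(\xi)):0<\varepsilon<1,\ u\in U,\ |y|<1,\ |\nabla V_\varepsilon(\xi)|<1\}$$
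is bounded and definable, and its fibres $\Gamma_\varepsilon$ are submanifolds. For each integer $j\geq1$, partition the Grassmannian into finitely many semialgebraic sets of diameter less than $1/j$, for the operator norm of projectors. Partition $\Gamma$ according to the tangent spaces of its fibres, and refine this partition by (Q). We obtain a countable family of pieces depending only on $S$ and the gauge.

For each $j$, the point $(\varepsilon,J_\varepsilon(\xi))$ eventually stays in one piece $P$. At every point of $P_\varepsilon$, the tangent space to $\Gamma_\varepsilon$ is then within $1/j$ of $\Lambda$. For two points $J_\varepsilon(\xi),J_\varepsilon(\tilde\xi)$ of $P_\varepsilon$, let $Z=(\delta,\zeta)=J_\varepsilon(\tilde\xi)-J_\varepsilon(\xi)$, and set
$$W=V_\varepsilon(\tilde\xi)-V_\varepsilon(\xi)-\langle\nabla V_\varepsilon(\xi),\delta\rangle,\qquad R=2W-\langle\zeta,\delta\rangle.$$

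Join the two points in $P_\varepsilon$ by a path $J_\varepsilon(\xi)+Z(\lambda)$ of length at most $M|Z|$, parametrized by arclength. Its velocity is within $1/j$ of $\Lambda$, so $\operatorname{dist}(Z(\lambda),\Lambda)\le\lambda/j$ and $|\Omega(Z(\lambda),dZ/d\lambda)|\le2\lambda/j$. Moreover $W=\int\langle\zeta,d\delta\rangle$, and hence $R=\int\Omega(Z,dZ)$. With $\beta=M^2/j$, we obtain
$$\operatorname{dist}(Z,\Lambda)\le\beta|Z|,\qquad|R|\le\beta|Z|^2.\tag{3.5}$$

The constant $M$ does not depend on $j$. By (3.4) and (3.5), we can therefore fix $j$ so large that $N\beta<c$ and, for any two points of a fibre $P_\varepsilon$,
$$|\delta_u|^2+|\zeta_y|^2\ge2c|Z|^2,\qquad|W|\le|Z|^2.\tag{3.6}$$

**Step 3: dependence on time.** Take $\xi=\xi(s)$ and $\tilde\xi=\xi(s)+\delta$, and regard $W$ as a function $W(s,\delta)$. Its gradient in $\delta$ is $\zeta$. We claim that, for all large $s$,
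$$|\partial_sW(s,\delta)|\le c|Z|^2\qquad\text{whenever }J_\varepsilon(\xi(s)+\delta)\in P_\varepsilon.\tag{3.7}$$
We test this on a definable selection of counterexamples, a standard device (compare [5, Lemma 4.2]).

By (3.2), $\partial_sW$ is a definable function of $(\varepsilon,\xi,\delta)$. If the claim is false, Lemma 3.1(i) and definable choice give $\delta(s)$ in $\mathcal H$ violating (3.7) for all large $s$. It is nonzero, since $W(s,0)\equiv0$. Let $h=|Z|$ and $\ell=h'/h$. The germs $W/h^2$ and $\delta/h$ are bounded, so their derivatives tend to zero. Therefore
$$\frac d{ds}W(s,\delta(s))=2\ell W+o(h^2),\qquad\langle\zeta,\delta'\rangle=\ell\langle\zeta,\delta\rangle+o(h^2).$$
Subtracting gives
$$\partial_sW=\ell R+o(h^2).$$

Suppose first that $e^{Ns}h$ does not tend to zero. Since $h$ is bounded, $\lim\ell\in[-N,0]$. Then (3.5) gives $|\ell R|\le(N\beta+o(1))h^2$.

Suppose now that $e^{Ns}h\to0$. Its derivative tends to zero, so $e^{Ns}h'\to0$. The third derivatives of $V_\varepsilon$ are $O(e^{Ns})$ on a fixed neighborhood of $(u,0)$. Taylor's formula gives $R=O(e^{Ns}h^3)$, and so $\ell R=O(e^{Ns}|h'|h^2)=o(h^2)$.

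In both cases $\delta(s)$ eventually satisfies (3.7). This contradiction proves the claim.

**Step 4: comparison of trajectories.** Choose an integer $t_0\ge2$ such that, for $t\ge t_0$, the trajectory stays in $P$, estimate (3.7) holds, and $\nabla^2_{yy}V_\varepsilon$ has $n$ negative eigenvalues. Label the trajectory by its gauge and by $(P,c,t_0)$. There are countably many labels.

Take two trajectories $\xi,\tilde\xi$ with the same label, and set $\delta=\tilde\xi-\xi$. By (3.2), $\delta_u$ is constant and $\delta_y'=-\zeta_y$. For $t\ge t_0$, (3.6) and (3.7) give
$$\frac{dW}{ds}=\partial_sW-|\zeta_y|^2\le-c|Z|^2+|\delta_u|^2\le cW+|\delta_u|^2.$$
If $cW+|\delta_u|^2$ were negative at $t_0$, it would tend to $-\infty$. But $W$ is bounded by (3.6). Hence
$$cW+|\delta_u|^2\ge0\qquad\text{at time }t_0.\tag{3.8}$$

Let $A\subset\mathbb R^{m+d}$ be the set of positions at time $t_0$ of the rescaled trajectories with this label. Suppose that $\tilde\xi\to\xi$ in $A$ and $\rho(\tilde\xi-\xi)\to(0,v)$. Dividing (3.8) by $|\delta|^2$ gives $\langle\nabla^2_{yy}V_\varepsilon(\xi)v,v\rangle\ge0$. Thus no limit of secants of $A$ at $\xi$ lies in $\{0\}\times E^-$, where $E^-$ is the $n$-dimensional negative eigenspace of this matrix.

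By Lemma A.1, $A$ is $(m+d-n)$-rectifiable. The initial conditions form the image of $A$ under the locally Lipschitz map $(u,y)\mapsto\Phi_{t_0}^{-1}(\psi(u)+\varepsilon(t_0)y)$. Taking the union over all labels completes the proof. ∎

**Corollary 3.5 (Valleys absorb generic trajectories, for every metric).** *For $x\in\mathcal X$ outside a negligible set,*
$$k_i=0\quad(i\le m),\qquad k_i\ge1\quad(i>m),\tag{3.9}$$
*where $m$ is the dimension of the stratum containing the limit. For every $w>0$, such a trajectory eventually stays in $\mathrm{Val}_w$.*

*Proof.* At least $m$ exponents vanish, by Lemma 3.3. By Proposition 3.4, the trajectories with more than $m$ exponents below $1$ form a negligible set. This proves (3.9).

By (3.1) and (3.9), we have $\mu\sim(l-1)\omega$, $|H\mathbf n-\mu\mathbf n|=o(\omega)$ and $H\ge-o(\omega)I$. It remains to bound $Q$ from below. Use a time $s$ with $\dot s=\omega$. From $\dot H=-D^3f\,g$ and $\dot\omega=-\omega(\mu+\dot r/r)$, we get
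$$Q/\omega^2=K^2-(1+o(1))K-K'.$$
The resolvent $T=(K-\mathrm iI)^{-1}$ is bounded, with real and imaginary parts in $\mathcal H$, so $T'\to0$. Since $K'=-(K-\mathrm iI)T'(K-\mathrm iI)$, we have $|\langle K'v,v\rangle|\le o(1)(|v|^2+|Kv|^2)$. Hence
$$Q/\omega^2\ge K^2-K-o(1)(I+K^2).$$
The eigenvalues of $K$ have limits in $\{0\}\cup[1,\infty]$, so the right side is at least $-o(1)I$. ∎

## 4. Directional convergence to the talweg

### 4.1 Regular trajectories

We now rescale by the value of $f$. For a trajectory of order $l$ with limit $p$, set
$$\varepsilon=(f(x(t))-f(p))^{1/l},\qquad y=(x(t)-p)/\varepsilon,\qquad\eta=\varepsilon^{1-l}\nabla f(x(t)).$$
By Lemma 3.2, $\varepsilon\asymp r$ and $(y,\eta)\to(y_0,\eta_0)$, where
$$y_0=a^{-1/l}\nu,\qquad\eta_0=by_0,\qquad b=la^{2/l},\qquad|\eta_0|^2=lb.$$
The pair $(y,\eta)$ lies on
$$\Sigma_\varepsilon(p)=\{(y,\varepsilon^{1-l}\nabla f(p+\varepsilon y)):f(p+\varepsilon y)=f(p)+\varepsilon^l\}.$$

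**Definition 4.1 (Sheet, regular trajectory).** Let $q\ge1$ be an integer. A *sheet of index $q$* for the trajectory is an analytic map $(Y,G)(\tau,\sigma)\in\mathbb R^{2d}$, defined near $0\in\mathbb R\times\mathbb R^{d-1}$, such that:

- $(Y,G)(0,\cdot)$ is an immersion;
- $(Y,G)(\tau,\sigma)\in\Sigma_{\tau^q}(p)$ for $\tau>0$;
- $(y,\eta)=(Y,G)(\varepsilon^{1/q},\sigma(t))$ for large $t$, with $\sigma(t)\to0$.

The trajectory is *regular* if it has a sheet and none of its exponents equals $1$.

Put $\alpha_i=\arctan k_i\in[-\pi/2,\pi/2]$. Along the trajectory, the image of $D_\sigma(Y,G)$ is the tangent space to $\Sigma_\varepsilon(p)$, namely $\{(v,\frac{|\eta|}{|y|}Kv):v\perp\mathbf n\}$. Passing to the limit with (3.1), we find that the image of $D_\sigma(Y,G)(0,0)$ has the basis
$$(\cos\alpha_i\,v_i,\ b\sin\alpha_i\,v_i),\qquad i=1,\dots,d-1.\tag{4.1}$$

**Proposition 4.2 (Regularity for generic metrics).** *There is a set $\mathcal E\subset\mathcal P$, a countable union of submanifolds of positive codimension, such that for every metric $B\notin\mathcal E$ the points of $\mathcal X$ with a non-regular trajectory form a negligible set.*

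*Proof.* Fix a stratum $S=\psi(U)$ of dimension $m$ and a rational $l\ge2$. The set
$$\Sigma=\{(\varepsilon,u,y,\eta):0<\varepsilon<1,\ u\in U,\ |\varepsilon y|<1,\ \eta\ne0,\ (y,\eta)\in\Sigma_\varepsilon(\psi(u))\}$$
is definable, of dimension at most $m+d$. We form it with the standard gradient, so it does not depend on $B$. Let $\Sigma_0=\{z=(u,y,\eta):(0,z)\in\overline\Sigma\}$.

Lemma A.2 gives a closed definable set $\Sigma'$ of dimension less than $m+d-1$ with the following properties. Near each $z\in\Sigma_0\setminus\Sigma'$, the set $\Sigma_0$ is an analytic manifold of dimension $m+d-1$. Near $(0,z)$, the set $\Sigma$ is a finite union of branches $\{(\tau^q,\Theta(\tau,v)):\tau>0\}$, where $\Theta$ is analytic and $\Theta(0,\cdot)$ is a local parametrization of $\Sigma_0$.

Consider the incidence set
$$\mathcal I=\{(B,z)\in\mathcal P\times\Sigma_0:y\ne0,\ \eta\ne0,\ \rho(B\eta)=\rho(y)\}.$$
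For $\eta\ne0$, the map $B\mapsto\rho(B\eta)$ is a submersion into the sphere. Hence the part of $\mathcal I$ over $\Sigma'$ has dimension less than $\dim\mathcal P+m$, and the remaining part $\mathcal I^\circ$ is a manifold of dimension $\dim\mathcal P+m$.

Let $\pi(B,z)=(B,u)$. Let $D\subset\mathcal P\times U$ consist of the image under $\pi$ of $\mathcal I\setminus\mathcal I^\circ$, together with the critical values of $\pi|_{\mathcal I^\circ}$. By Sard's theorem, this definable set has dimension less than $\dim\mathcal P+m$. For $B$ outside a definable set of positive codimension, its fibre $D_B$ therefore has dimension less than $m$. When $m=0$, this means that $D_B$ is empty. Let $\mathcal E$ be the union of these exceptional sets over all $(S,l)$, and fix $B\notin\mathcal E$.

First consider the trajectories converging to $\psi(D_B)$. By Lemma 3.3 applied to $S$, they have at least $m$ zero exponents. By Lemma 2.2, $\psi(D_B)$ is a finite union of strata of dimension less than $m$. Proposition 3.4, applied to these smaller strata, shows that the initial conditions form a negligible set.

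Now take a trajectory of order $l$ converging to $\psi(u)$, with $u\notin D_B$. We show that it is regular. In the original coordinates, its rescaled limit $z=(u,y_0,\eta_0)$ satisfies $B\eta_0=by_0$. Thus $(B,z)\in\mathcal I^\circ$, and $\pi$ is a local diffeomorphism there. In particular, the projection $\Sigma_0\to U$ is a submersion at $z$.

By Lemma 3.1(i), the point $(\varepsilon,u,y,\eta)$ eventually stays in one branch $\Theta$. By the implicit function theorem, fixing the first component of $\Theta(\tau,v)$ to be $u$ leaves $d-1$ free parameters $\sigma$, and gives a sheet.

Finally, suppose that some exponent equals $1$. By (4.1), there is a nonzero tangent vector $(0,\delta y,\delta\eta)$ to $\Sigma_0$ at $z$ with $B\,\delta\eta=b\,\delta y$. It satisfies the linearization of $\rho(B\eta)=\rho(y)$ with $B$ fixed. It therefore gives a nonzero tangent vector to $\mathcal I^\circ$ in the kernel of $D\pi$, a contradiction. ∎

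### 4.2 Alignment and its rate

Let $k$ denote the smallest nonzero exponent of a trajectory, with $k=\infty$ if there is none. We use the convention $r^\infty=0$.

**Proposition 4.3 (The talweg of a regular trajectory).** *Consider a regular trajectory that satisfies (3.9) and has a sheet of index $q$. Then $\nu$ is the tangent of a talweg at $p$, and*
$$|\rho(x(t)-p)-\nu|+|\rho(\dot x(t))+\nu|=\begin{cases}O(r^{k-1})+O(r^{1/q})&\text{if }k-1\ne1/q,\\ O(r^{1/q}|\log r|)&\text{if }k-1=1/q.\end{cases}\tag{4.2}$$
*Moreover, $r\asymp e^{-bt}$ if $l=2$, and $r\asymp t^{-1/(l-2)}$ if $l>2$.*

*Proof.* We have $k_i>1$ for $i>m$, and Lemma 3.3 gives $T_pS=\operatorname{span}(v_1,\dots,v_m)$. After a linear change of $\sigma$, the derivatives $\partial_i(Y,G)(0,0)$ with respect to $\sigma_i$ are the vectors (4.1).

**The talweg.** Differentiating $f(p+\tau^qY)=f(p)+\tau^{ql}$ in $\sigma_i$ and in $\tau$ gives
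$$\langle G,\partial_iY\rangle=0,\qquad\Big\langle G,Y+\frac\tau q\,\partial_\tau Y\Big\rangle=l.$$
On $\{\tau=0\}$, it follows successively that
$$\langle G,Y\rangle=l,\qquad\langle Y,\partial_iG\rangle=0,\qquad\langle Y,\partial_i\partial_jG\rangle=-\langle\partial_jY,\partial_iG\rangle.$$
Let $\varphi=\frac12|G|^2$. At the origin $G=bY$, so $\partial_i\varphi=0$ there, and
$$\partial_i\partial_j\varphi=\langle\partial_iG,\partial_jG\rangle-b\langle\partial_jY,\partial_iG\rangle=b^2\sin\alpha_i\,(\sin\alpha_i-\cos\alpha_i)\,\delta_{ij}.\tag{4.3}$$
The diagonal entries are positive for $i>m$, including when $k_i=\infty$.

The condition $p+\tau^qY\in N_p$ reads $\langle Y,v_i\rangle=0$ for $i\le m$. By (4.1), it determines $\sigma_1,\dots,\sigma_m$ as analytic functions of $\tau$ and the other $\sigma_i$. Their derivatives in these other $\sigma_i$ vanish at the origin. By (4.3), the restriction of $\varphi(0,\cdot)$ to this constraint has a nondegenerate minimum at $0$. The implicit function theorem continues it to an analytic curve $\bar\sigma(\tau)$ of strict constrained local minimizers of $\varphi(\tau,\cdot)$.

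For small $\tau>0$, $(Y,G)(\tau,\cdot)$ is an immersion and $G$ is a smooth function of $Y$. Hence $\sigma\mapsto p+\tau^qY(\tau,\sigma)$ is an immersion, and locally parametrizes the hypersurface $[f=f(p)+\tau^{ql}]$. On this hypersurface the slope is $\tau^{q(l-1)}|G|$. Thus
$$\theta(\tau)=p+\tau^qY(\tau,\bar\sigma(\tau))$$
is a talweg, with tangent $\rho(y_0)=\nu$.

**The rate.** Let $s=-\log\varepsilon$ and $\tau=e^{-s/q}$. Direct computation gives
$$\dot\varepsilon=-\varepsilon^{l-1}|\eta|^2/l,\qquad y'=y-l\eta/|\eta|^2.\tag{4.4}$$
The map $(\tau,\sigma)\mapsto(\tau,Y,G)$ is a definable embedding near $0$, so $\sigma(t)$ belongs to $\mathcal H$. Put $E=|\sigma|^2+\tau$. Since $\tau\le E\to0$, the germ $E$ is decreasing and $\lim E'/E\in[-1/q,0]$.

For $y_i=\langle y,v_i\rangle$, Taylor expansion of the sheet and (4.4) give
$$y_i=\sigma_i\cos\alpha_i+O(E),\qquad y_i'=\sigma_i(\cos\alpha_i-\sin\alpha_i)+O(E).$$
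If $k_i=\infty$, then $y_i=O(E)$. Lemma 3.1(iv) gives $y_i'=O(E)$, and hence $\sigma_i=O(E)$. If $k_i$ is finite, then
$$y_i'=(1-k_i)y_i+O(E).\tag{4.5}$$
When $k_i=0$, integrating $(e^{-s}y_i)'$ from $s$ to $\infty$ gives $y_i=O(E)$, and again $\sigma_i=O(E)$.

Let $h$ be the Euclidean norm of the vector $(y_i)_{1<k_i<\infty}$. We have shown that $|\sigma|=O(h+E)$. Since $\sigma\to0$, this gives $|\sigma|=O(h+\tau)$ and $E=O(h^2+\tau)$. The left side of (4.2) is $O(|\sigma|+\tau)$, hence $O(h+\tau)$.

If $k=\infty$, then $h=0$ and (4.2) follows. Otherwise (4.5) yields
$$h'\le-(k-1)h+Ch^2+Ce^{-s/q}.$$
As $h\to0$, this first shows that $h$ decays exponentially in $s$, so $h$ is integrable. The integrating factor $\exp((k-1)s-C\int^sh)$ then gives
$$h(s)\le C'e^{-(k-1)s}\Big(1+\int_{s_0}^se^{(k-1-1/q)s_1}\,ds_1\Big),$$
which proves (4.2).

Finally, $|\eta|^2/l=b+O(\varepsilon^\gamma)$ for some $\gamma>0$. Integrating the first equation in (4.4) gives the estimates for $r$. ∎

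We can now state the main result. Slopes, normal spaces, talwegs and exponents are all taken in the metric $B$.

**Theorem 4.4 (Alignment without nondegeneracy).** *Let $f:\mathbb R^d\to\mathbb R$ be real analytic. For every $B\in\mathcal P$ outside a countable union of submanifolds of positive codimension, there is a $(d-1)$-rectifiable set $\mathcal N\subset\mathbb R^d$ with the following properties. Let $x(t)$ be a bounded nonconstant solution of $\dot x=-B\nabla f(x)$ with $x(0)\notin\mathcal N$, and let $p$ be its limit.*

*(i) (Generic alignment) There is a talweg at $p$ whose tangent $\nu$ satisfies*
$$\lim_{t\to\infty}\rho(x(t)-p)=-\lim_{t\to\infty}\rho(\dot x(t))=\nu.$$

*(ii) (Alignment rate) We have $k>1$, the trajectory has a sheet of some index $q$, and (4.2) holds. In this estimate $r\asymp e^{-bt}$ if the order is $l=2$, and $r\asymp t^{-1/(l-2)}$ if $l>2$.*

*In particular, if $f$ is coercive, (i) and (ii) hold for almost every initial condition.*

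*Proof.* Take $B\notin\mathcal E$, and let $\mathcal N$ be the union of the negligible sets in Corollary 3.5 and Proposition 4.2. Then Proposition 4.3 applies. If $f$ is coercive, every trajectory is bounded and the critical set has measure zero. ∎

**Corollary 4.5 (The nondegenerate case, without non-resonance).** *Suppose that all critical points are nondegenerate, and that the smallest Hessian eigenvalue $\lambda_1$ is simple at each local minimizer. Then the conclusions of Theorem 4.4 hold for $B=I$, and the limit is a local minimizer. The alignment rate is*
$$O(e^{-(\lambda_2-\lambda_1)t})+O(e^{-\lambda_1t})\quad\text{if }\lambda_2\ne2\lambda_1,\qquad O(te^{-\lambda_1t})\quad\text{if }\lambda_2=2\lambda_1.$$

*Proof.* Here $m=0$, $l=2$ and $K\to\nabla^2f(p)/b$. By (3.1), $b>0$ is an eigenvalue of $\nabla^2f(p)$, and the exponents are the other eigenvalues divided by $b$. So (3.9) forces $b=\lambda_1>0$ and $k=\lambda_2/\lambda_1>1$.

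The function $\varepsilon^{-2}(f(p+\varepsilon y)-f(p))$ is analytic in $(\varepsilon,y)$. Its gradient in $y$ at $(0,y_0)$ is $\eta_0\ne0$. The implicit function theorem gives a sheet of index $1$, and Proposition 4.3 applies. ∎

**Remark 4.6 (Some metrics must be excluded).** Take $B=I$ and $f=\frac12(x_1^2+x_2^2)+\frac13x_1^3$. Near the origin, $\nabla f$ is an eigenvector of $\nabla^2f$ only on the axes, so every talweg lies on an axis. For $x$ in the open first quadrant,
$$e^t\Phi_t(x)\to\Big(\frac{x_1}{1+x_1},\,x_2\Big).$$
None of these trajectories aligns with a talweg.

**Remark 4.7 (Each term of the rate is needed).**

(a) Let $f=(x_1^2+cx_2^2)^2$, with $1<c<2$ and $B=I$. Off the axes, the trajectories are the curves $x_2=C|x_1|^c$. They have $l=4$, $k=c$ and $q=1$, and the angle is of exact order $r^{k-1}$. On the talweg $\{x_2=0\}$, the Hessian is $\operatorname{diag}(12x_1^2,4cx_1^2)$. The gradient there belongs to the largest eigenvalue, so the description of the talweg by the smallest eigenvalue in [1] does not extend to degenerate points.

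(b) Let $f=(x_2^2-x_1^3)^2+x_1^8$, with any metric. This function is coercive and its only critical point is $0$. Near $0$, on the set $\{x_1>0,\ f=2x_1^8\}$, we have $|\partial_2f|\sim4x_1^{11/2}$, which dominates $|\nabla(2x_1^8)|$. Hence the open set $\{x_1>0,\ f<\min(2x_1^8,c_0)\}$ is forward invariant for small $c_0>0$. Its trajectories satisfy $l=8$ and $|x_2|\sim x_1^{3/2}$. Since $\partial_2^2f\sim8x_1^3$ and $\omega\asymp r^6$, they have $k=\infty$. Their secants nevertheless align at the exact rate $r^{1/2}\asymp t^{-1/12}$, so ramification cannot be avoided.

(c) Let $f=\frac12x_1^2+x_2^2+x_1^2x_2$, with $B=I$. This is the example of [1, Remark 3.4], taken at the resonance $\lambda_2=2\lambda_1$. For small initial conditions with $x_1\neq0$, we have $x_1(t)\sim Ce^{-t}$ with $C\neq0$, and $\frac d{dt}(e^{2t}x_2)\to-C^2$. Thus $x_2/x_1\sim-Cte^{-t}$, and the logarithm in (4.2) does occur.

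## Appendix A. Auxiliary proofs

**Proof of Lemma 2.2.** We argue by induction on the dimension. By cell decomposition, it suffices to treat one analytic cell $\psi(U)$ of dimension $m\geq1$. The set $U'$ of points $u$ at which the requirement of Definition 2.1 fails is definable. If $U'$ has empty interior, then $\psi(U\setminus\overline{U'})$ is a stratum and the rest of the cell has smaller dimension.

Suppose instead that $U'$ has an interior point. Let $C(u,x)\in[0,\infty]$ be the infimum of the constants for which (2.1) can be solved for all $j$. For $u\in U'$, the supremum of $C(u,\cdot)$ on the sphere $|x-\psi(u)|=\varepsilon$ is unbounded as $\varepsilon\downarrow0$. By monotonicity it tends to $\infty$. Definable choice gives points $x(\varepsilon,u)$ on these spheres with $C(u,x(\varepsilon,u))\to\infty$ for each $u\in U'$.

Apply (P) to all components $h$ of the maps $F_i(u,x(\varepsilon,u))$. At some interior point $u_0$ of $U'$, they are differentiable and satisfy $|\partial_{u_j}h|\le C|h|$ for all small $\varepsilon$. Then $e_j=\partial_{u_j}x(\varepsilon,u_0)$ solves (2.1) with a constant independent of $\varepsilon$. This is a contradiction. ∎

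The next lemma is a standard rectifiability criterion.

**Lemma A.1 (Missing directions).** *Let $A\subset\mathbb R^N$. Suppose that each $\xi\in A$ admits an $n$-dimensional subspace containing no limit point of $\rho(\tilde\xi-\xi)$ as $\tilde\xi\to\xi$ in $A\setminus\{\xi\}$. Then $A$ is $(N-n)$-rectifiable.*

*Proof.* By compactness of the sphere, each $\xi\in A$ admits a linear map $L:\mathbb R^N\to\mathbb R^{N-n}$ with rational entries and an integer $j$ such that $|\tilde\xi-\xi|\le j|L(\tilde\xi-\xi)|$ for all $\tilde\xi\in A$ within distance $1/j$ of $\xi$. Split $A$ into countably many sets with common $(L,j)$ and diameter less than $1/j$. On each of them, $L$ is injective with Lipschitz inverse. ∎

**Lemma A.2 (Analytic branches at generic boundary points).** *Let $X\subset(0,1)\times\mathbb R^N$ be definable, of dimension at most $n+1$, and let $X_0=\{z:(0,z)\in\overline X\}$. There is a closed definable set $X'$ of dimension less than $n$ such that the following holds for $z\in X_0\setminus X'$. Near $z$, the set $X_0$ is an analytic $n$-manifold. Near $(0,z)$, the set $X$ is a finite union of sets $\{(\tau^q,\Theta(\tau,v)):\tau>0\}$, where $\Theta$ is analytic up to $\tau=0$, the variable $v$ consists of $n$ coordinates of $\Theta(\tau,v)$, and $\Theta(0,\cdot)$ parametrizes $X_0$ near $z$.*

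*Proof.* The set $\{0\}\times X_0$ lies in the frontier of $X$, so $\dim X_0\le n$. Decompose $X_0$ into analytic cells. Put into $X'$ the cells of dimension less than $n$ and the frontiers of all cells. Near any remaining point $z$, the set $X_0$ coincides with one $n$-cell $T$. Some coordinate projection $\pi$ maps $T$ diffeomorphically onto an open subset of $\mathbb R^n$.

Let $A$ be the set of pairs $(\varepsilon,v)$ over which $X$ has an infinite fibre under $\mathrm{id}\times\pi$. It has dimension at most $n$. Over its complement, $X$ is the union of the graphs of finitely many definable maps $h_j:A_j\to\mathbb R^N$. Apply (P) to the indicator functions of $A$ and of the $A_j$, and to the components of the $h_j$, extended by zero. Add to $X'$ the points of $T$ lying over the exceptional set of (P). Do this for every $T$, and take the closure.

Now let $z\in T\setminus X'$. For $(\tau,v)$ near $(0,\pi z)$ with $\tau>0$, the indicator functions are constant. That of $A$ is zero, for reasons of dimension. Each map $h_j(\tau^q,v)$ defined there either tends to infinity as $(\tau,v)\to(0,\pi z)$, or extends to an analytic map $\Theta_j$. Only the maps with $\Theta_j(0,\pi z)=z$ contribute to $X$ near $(0,z)$. For these, $\Theta_j(0,\cdot)$ is a continuous section of $\pi$ with values in $X_0$. It therefore equals $(\pi|_T)^{-1}$ near $\pi z$. ∎
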